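# Monotonic Improvement from Single Episodes in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods for cooperative multi-agent reinforcement learning (MARL) improve monotonically when they are given exact advantage functions. We show that sampling can destroy this property. For every batch size and every KL radius, one sampled iteration of HATRPO can take a large team from an almost optimal return to almost zero. We then prove that a sample-based guarantee is possible, and that it does not weaken as the team grows. In *reversible trust region learning*, all agents update simultaneously after a single episode, with no critic and no communication. For every radius $\lambda$, each update improves the return in expectation. With probability $1-\delta$, no policy in the entire run is worse than any earlier one by more than $2\lambda\log\frac{2}{\lambda\delta}$. This holds for any number of agents, any horizon and any observation structure. We characterise the local update rules that improve every team in expectation, and show that the trade-off between speed and safety is optimal up to a constant. A tabular version converges almost surely to the set of Nash equilibria among soft policies. A Gaussian version gives the same monotonicity guarantee for arbitrary neural policies.

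## 1 Introduction

Trust region learning is attractive because it promises that further training will not make a policy worse (Kakade & Langford, 2002; Schulman et al., 2015). The promise is harder to keep for a team, since updates that help separately may hurt together. Kuba et al. (2022) resolved this conflict by updating agents one after another, each correcting for its predecessors. They proved that this procedure improves monotonically and that its limit points are Nash equilibria. Their algorithms HATRPO and HAPPO approximate it.

Those theorems assume that the state is observed and that the advantage of every joint action is known. An actual team has local observations and a few noisy episodes. Every agent then adds its own sampling error to the joint policy, and the variance of the sequential correction can grow exponentially with the number of agents (Le & Ta, 2026). The usual remedies are larger batches and smaller steps, both scaled to the size of the problem. This leaves open whether a team of arbitrary size can improve monotonically from the data it really has.

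We show that it can. Our approach constrains the *distribution* of each agent's noisy update, and makes no attempt to estimate advantages accurately. Under this constraint, every interaction between the agents' updates contributes non-negatively to the expected return. Our main technical result is an exponential inequality showing that this expected gain also pays for the fluctuations, with constants independent of the dimension. For returns in $[0,1]$ and a per-agent radius $\lambda$, it gives

$$
\Pr\Big(J(\boldsymbol\pi_l)\ \ge\ J(\boldsymbol\pi_k)-2\lambda\log\tfrac{2}{\lambda\delta}\quad\text{for all } 0\le k\le l<\infty\Big)\ \ge\ 1-\delta .
$$

For example, take $\lambda=10^{-3}$. With probability $0.99$, the return never falls more than $0.025$ below its best earlier value, whether the team has two agents or a million. The bound covers every policy that is ever executed.

This is Theorem 1. Theorem 2 shows that our constraint is necessary for local rules, and Proposition 3 shows that its cost in speed is unavoidable. Theorem 3 adds convergence to equilibrium, and Theorem 4 covers function approximation.

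## 2 Preliminaries

We first fix the model and recall sequential trust region learning. We then give two obstacles to a sample-based guarantee.

### 2.1 Cooperative Games and Notation

We consider a finite episodic game with $n$ agents and horizon $H$. At each step, each agent is at a *decision point* $d$, which records the agent's identity, the time step, and the information on which it acts. That information may be:

- the current state, as in a *Markov game*;
- the agent's own history of observations and actions, which we call *perfect recall*;
- any summary of that history.

Let $\mathcal D$ be the set of decision points, each having at most $m$ actions. A joint policy $\boldsymbol\pi=(\pi_d)_{d\in\mathcal D}$ specifies an action distribution at each of them. After an episode, all agents see a common, possibly random, return $R\in[0,1]$. The objective is $J(\boldsymbol\pi)=\mathbb E_{\boldsymbol\pi}R$.

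A *plan* $\mathbf a=(a_d)_{d\in\mathcal D}$ specifies one action at every decision point. Let $Q(\mathbf a)\in[0,1]$ be its expected return. A decision point occurs at most once per episode, so running $\boldsymbol\pi$ is equivalent to drawing $\mathbf a\sim\bigotimes_d\pi_d$ and following it. For a function $g$ on plans, write $g(\boldsymbol\pi)$ for its mean under this product measure. Thus $J(\boldsymbol\pi)=Q(\boldsymbol\pi)$. Inner products and variances of functions on plans refer to the same measure.

Let $q_d(a)$ be the expected return when $\pi_d$ alone is replaced by the action $a$. The Hoeffding decomposition (see O'Donnell, 2014, Chapter 8) writes the joint advantage as an orthogonal sum

$$
Q-J(\boldsymbol\pi)=\sum_{\emptyset\ne S\subseteq\mathcal D}A_S .
$$

Here $A_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The singleton terms are the local advantages $A_d(a)=q_d(a)-J(\boldsymbol\pi)$. The other terms describe interactions.

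### 2.2 Sequential Trust Region Learning

In the idealised procedure of Kuba et al. (2022), agents take turns in a random order. Each maximises its exact expected advantage, given the new policies of its predecessors, minus a KL penalty. HATRPO replaces the penalty by a constraint and the expectation by a sample average.

In a one-step game, HATRPO collects $B$ samples $(\mathbf a_b,R_b)$ and sets $M_b=R_b-J(\boldsymbol\pi)$, where we grant it an exact critic. Each agent $i$ in turn solves

$$
\max_{\bar\pi^i}\ \sum_{b=1}^B M_b\,\frac{\bar\pi^i(a^i_b)}{\pi^i(a^i_b)}
\qquad\text{subject to}\qquad
\mathrm D_{\rm KL}(\pi^i,\bar\pi^i)\le\delta_{\rm KL},
\tag{1}
$$

and then multiplies each $M_b$ by its ratio $\bar\pi^i(a_b^i)/\pi^i(a_b^i)$. We take (1) to be solved exactly, with any fixed rule for ties.

### 2.3 Limitations of Existing Methods under Sampling

No fixed batch size and radius make this update safe for all teams.

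**Proposition 1.** *Fix $B\ge1$ and $\delta_{\rm KL}>0$. For each $n$ there is a one-step, two-action game with optimal return $1/2$, and a fully supported policy $\boldsymbol\pi$, such that $J(\boldsymbol\pi)\to1/2$ as $n\to\infty$, while the result $\bar{\boldsymbol\pi}$ of one sweep of (1) satisfies*

$$
\liminf_{n\to\infty}\Pr\big(J(\bar{\boldsymbol\pi})\le c\big)\ge\tfrac12\qquad\text{for every }c>0 .
$$

The compound ratio concentrates on one sample, and all later agents inherit the same bias from it. Parameter sharing fails for a different reason.

**Proposition 2.** *Suppose two agents must independently play action $1\in\{0,1\}$ with a common probability. Consider any rule that updates this probability from $\theta\in(0,1)$ to $\bar\theta$ using a batch of $B$ samples. If $\mathbb E J(\bar\theta)\ge J(\theta)$ in every one-step game with binary rewards, then $\bar\theta=\theta$ almost surely.*

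Both proofs are in Appendix A. Kuba et al. showed that sharing can lower the best attainable return. Proposition 2 adds that sharing an action distribution rules out learning that is monotone in expectation.

## 3 Reversible Trust Region Learning

Subsection 3.1 presents the procedure and its guarantee. Subsection 3.2 shows which of its features are unavoidable.

### 3.1 A Monotonic Improvement Guarantee from One Episode

We describe a local update by a stochastic matrix $K$. Its row $K(a,\cdot)$ is the new policy after action $a$ has been reinforced.

**Definition 1.** A stochastic matrix $K$ is a *reversible trust region kernel of radius $\lambda\in(0,1]$* for a distribution $p$ if

- **(K1)** the matrix $\big(p(a)K(a,b)\big)_{a,b}$ is symmetric and positive semidefinite;
- **(K2)** any two rows of $K$ are within total variation distance $\lambda$.

Condition (K1) implies $pK=p$. By (K2), every row is therefore within distance $\lambda$ of $p$. The simplest example is the classical reward–inaction kernel (see Cross, 1973),

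$$
K(a,b)=(1-\lambda)p(b)+\lambda\mathbf 1[a=b].
\tag{2}
$$

> **Algorithm 1: Reversible Trust Region Learning (RTR)**
>
> Start from any $\boldsymbol\pi_0$. For $k=0,1,\dots$:
> 1. For each $d$, choose a kernel $K_d$ of radius $\lambda$ for $\pi_{d,k}$. The choice may depend on earlier episodes.
> 2. Run one episode with $\boldsymbol\pi_k$ and observe its return $R_k$.
> 3. Draw one uniform $U_k\in(0,1]$ for the whole team. *Accept* the episode if $U_k\le R_k$.
> 4. If it is accepted, set $\pi_{d,k+1}=K_d(a_d,\cdot)$ at every visited $d$. Leave all other distributions unchanged.

An agent needs only its own experience, the return, and a shared seed for $U_k$. With binary returns the seed is unnecessary. Agents may use different kernels, and an agent may skip an update by making all rows equal to $p$.

Let $T=\bigotimes_d K_d$, acting on functions of plans.

**Lemma 1 (Improvement Decomposition).** *One iteration from $\boldsymbol\pi$ to $\bar{\boldsymbol\pi}$ satisfies*

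$$
\mathbb E J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)=G:=\sum_{\emptyset\neq S\subseteq\mathcal D}\langle A_S,TA_S\rangle ,
$$

*and every summand is non-negative. Moreover, $\operatorname{Var}(TQ)\le\lambda G$.*

A standard trust region argument treats interactions as errors and shrinks the step until they are negligible. Here they have a favourable sign. For kernel (2), $G=\sum_S\lambda^{|S|}\|A_S\|^2\ge\lambda\sum_d\|A_d\|^2$, so the local gains of all agents add up.

A statement about expectations still permits large losses. In a large team, the old and new joint policies can be almost mutually singular, so closeness of the joint policies cannot exclude such losses. The next lemma excludes them.

**Lemma 2 (Dimension-Free Exponential Inequality).** *For every function $g$ from plans to $[0,1]$,*

$$
\mathbb E_{\mathbf a\sim\boldsymbol\pi}\exp\Big(-\frac{Tg(\mathbf a)-g(\boldsymbol\pi)}{2\lambda}\Big)\ \le\ 1+\frac{3}{7\lambda^2}\operatorname{Var}(Tg).
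$$

The proof reveals the actions one at a time, as in the advantage decomposition of Kuba et al. (2022, Lemma 1). The ordering is now needed only in the analysis. It matters that the right-hand side involves the actual variance, because Lemma 1 bounds that variance by the expected gain.

Write $J_k=J(\boldsymbol\pi_k)$, and let $G_k$ be the gain $G$ at iteration $k$. Let $\mathcal F_k$ be the history before episode $k$, including the choice of its kernels.

**Theorem 1 (Monotonic Improvement).** *In every cooperative game, and for every $\lambda\in(0,1]$, Algorithm 1 has the following properties.*

1. *$\mathbb E[J_{k+1}\mid\mathcal F_k]=J_k+G_k\ge J_k$.*
2. *For every stopping time $\tau$ and every $x>0$,*
$$
\Pr\Big(\exists\, l\ge\tau:\ J_l\le J_\tau+\frac17\sum_{k=\tau}^{l-1}G_k-x\Big)\le e^{-x/(2\lambda)} .
$$
3. *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
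J_l\ge J_k-2\lambda\log\frac{2}{\lambda\delta}\qquad\text{for all }0\le k\le l<\infty .
$$

Both lemmas and the theorem are proved in Appendix B. The bounds do not involve $n$, $H$, the numbers of states and actions, or the length of training. Part 2 also shows that a fixed fraction of the accumulated gain is realised with high probability.

### 3.2 Theoretical Analysis

We first ask whether (K1) is necessary. Fix a fully supported distribution $p$. A *local rule* at $p$ is a pair of stochastic matrices $(K_0,K_1)$: an agent that plays $a$ and sees reward $r\in\{0,1\}$ moves to $K_r(a,\cdot)$. Privately randomised rules reduce to this form by averaging, since $J$ is multilinear.

**Definition 2.** A local rule is *team-monotone* if, for every $n$ and every one-step game with binary rewards, $n$ agents that start at $p$ and apply the rule have $\mathbb EJ(\bar{\boldsymbol\pi})\ge J(\boldsymbol\pi)$. It is *non-trivial* if $\mathbb EJ(\bar{\boldsymbol\pi})> J(\boldsymbol\pi)$ in some single-agent game.

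**Theorem 2 (Characterisation).** *A non-trivial local rule is team-monotone if and only if $K_1$ satisfies (K1), $pK_0=p$, and*

$$
\langle u,K_0v\rangle^2\le\langle u,K_1u\rangle\,\langle v,K_1v\rangle
\qquad\text{for all mean-zero }u,v\in L^2(p).
\tag{3}
$$

The proof is in Appendix C.1. The response to success must be reversible and positive semidefinite, and the response to failure must be no stronger.

As an example, consider the natural gradient step $p\leftarrow p+\lambda(r-b)(\mathbf 1_a-p)$, with baseline $b\in[0,1]$ and $\lambda$ small enough to stay in the simplex. On mean-zero functions, $K_1$ and $K_0$ are the scalars $\lambda(1-b)$ and $-\lambda b$. The rule is therefore team-monotone exactly when $b\le1/2$. A larger baseline cannot be repaired by a smaller step.

We next ask whether another algorithm could be equally safe and learn much faster. For $0<|v|\le1/4$, let $\mathcal G_v$ be the single-agent game with actions $a=\pm1$ and a binary reward of mean $1/2+va$. Start from the uniform policy.

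**Proposition 3 (Optimality).** *Let $0<v\le1/4$ and $k\ge v^{-2}$. If an algorithm satisfies $\Pr(J_k\le J_0-x)\le e^{-x/(2\lambda)}$ for all $x>0$ in $\mathcal G_{-v}$, then in $\mathcal G_v$ it has*

$$
\mathbb EJ_k-J_0\le39\,\lambda kv^2 .
$$

*If also $k\le1/(6\lambda v)$, then Algorithm 1 with kernel (2) has $\mathbb EJ_k-J_0\ge\frac12\lambda kv^2$ in $\mathcal G_v$.*

The proof is in Appendix C.2. Thus the trade-off in Theorem 1 cannot be uniformly improved by more than a constant, even for one agent. Letting $\lambda\to0$ shows that an algorithm whose return never decreases in either game cannot improve in them at all.

## 4 Practical Algorithms

Kernel (2) can lock onto a suboptimal action, and tables do not suit large observation spaces. We address these two issues in turn.

### 4.1 Tabular RTR

Fix $0<\eta\le1/(2m)$. As in Kuba et al. (2022, Assumption 1), we work with *$\eta$-soft* policies, which give every action probability at least $\eta$. Start from any $2\eta$-soft policy, and set

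$$
\lambda_k=\frac{\lambda}{\sqrt{k+1}},\qquad
\eta_k=\eta+\frac{\eta}{k+1},\qquad
\alpha_k=\frac{\eta\lambda_k}{2m}.
$$

At iteration $k$, for $p=\pi_{d,k}$, let $x(a)=p(a)-\eta_{k+1}$ and $h(a)=\min\{1,x(a)/\sqrt{\lambda_k}\}$. *Tabular RTR* is Algorithm 1 with the kernel

$$
K(a,b)=p(b)+\frac{\alpha_k}{p(a)}\,C(a,b),\qquad
C(a,b)=h(a)\Big(\mathbf 1[a=b]\sum_c h(c)-h(b)\Big).
\tag{4}
$$

The factor $h$ slows the update near the floor. The floor recedes slightly at each iteration, which lets an abandoned action recover. The more familiar device of mixing in the uniform policy would violate $pK=p$.

Let $\Gamma(\boldsymbol\pi)$ be the largest gain from changing a single $\pi_d$ to another $\eta$-soft distribution:

$$
\Gamma(\boldsymbol\pi)=\max_d\sum_a\big(\pi_d(a)-\eta\big)\Big(\max_bq_d(b)-q_d(a)\Big).
$$

**Theorem 3 (Convergence).** *Tabular RTR satisfies Theorem 1, and $\Gamma(\boldsymbol\pi_k)\to0$ almost surely. For every $\varepsilon\in(0,1]$ and every $N$,*

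$$
\mathbb E\,\#\{k<N:\Gamma(\boldsymbol\pi_k)>\varepsilon\}\le k_0+\frac{128\,m^2\sqrt N}{\eta\lambda\varepsilon^2},
$$

*where $k_0$ is polynomial in $m,1/\eta,1/\lambda,1/\varepsilon$. In a Markov game, or under perfect recall, almost surely every limit point of $(\boldsymbol\pi_k)$ is a Nash equilibrium among $\eta$-soft policies.*

The proof is in Appendix D.1. The last assertion is the equilibrium conclusion of Kuba et al. (2022, Theorem 3). It is now obtained from one episode per iteration, and it allows partial observability.

### 4.2 Gaussian RTR

Let each agent use an arbitrary measurable controller with a finite vector of weights, such as a recurrent network. States and actions may be continuous. Stack all weights into $\mathbf w$, and let $Q(\mathbf w)\in[0,1]$ be the expected return. Agents draw their weights once per episode, so the executed policy has return

$$
J(\boldsymbol\theta,\sigma)=\mathbb E\,Q(\boldsymbol\theta+\sigma\mathbf z),\qquad\mathbf z\sim\mathcal N(0,I).
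$$

> **Algorithm 2: Gaussian RTR**
>
> Fix $\lambda\in(0,1)$ and start from any $\boldsymbol\theta_0$ and $\sigma_0>0$. In each iteration:
> 1. Each agent $i$ draws $\mathbf z^i\sim\mathcal N(0,I)$ and plays one episode with weights $\theta^i+\sigma\mathbf z^i$.
> 2. If $U_k\le R_k$, each agent sets $\theta^i\leftarrow\theta^i+\lambda\sigma\mathbf z^i$, and then $\sigma\leftarrow\sigma\sqrt{1-\lambda^2}$.

The reduction in $\sigma$ exactly offsets the variance added to $\boldsymbol\theta$. This makes the update reversible.

**Theorem 4 (Function Approximation).** *All parts of Theorem 1 hold for $J_k=J(\boldsymbol\theta_k,\sigma_k)$, with $G_k\ge\lambda\sigma_k^2\|\nabla_{\boldsymbol\theta}J(\boldsymbol\theta_k,\sigma_k)\|^2$. In particular, if $N\ge2$ and $\lambda=1/\sqrt N$, then*

$$
\frac1N\sum_{k<N}\mathbb E\|\nabla_{\boldsymbol\theta}J(\boldsymbol\theta_k,\sigma_k)\|^2\le\frac{4}{\sigma_0^2\sqrt N}.
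$$

The proof is in Appendix D.2. It requires no smoothness of the controllers, and the number of weights does not appear. The theorem also covers stationary policies in discounted games with rewards in $[0,1]$. There, take $R$ to be the reward at an independent time $t$ drawn with probability $(1-\gamma)\gamma^t$.

### 4.3 Related Work

Several works study sampling in sequential trust region methods. Le & Ta (2026) show that the compound ratio can have exponential variance, and clip it. Their improvement bound concerns expected surrogates and has a penalty for every pair of agents. Xie et al. (2026) give concentration bounds for sequential surrogates. For a single agent, Thomas et al. (2015) test candidate policies on held-out data, and Papini et al. (2022) obtain monotonic improvement with high probability by adapting the batch size to smoothness and variance bounds. We know of no earlier time-uniform exponential guarantee for a team whose constants, radius and batch size are all independent of the size of the game. Work on equilibrium learning, such as Song et al. (2022) and Alatur et al. (2024), has a different aim: it bounds the samples or iterations needed to reach an equilibrium.

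Our closest predecessors are in the theory of learning automata. Narendra & Wheeler (1983) established improvement in expectation for reward–inaction teams in one-step common-payoff games. We claim no novelty for that case of Theorem 1(1). Phansalkar et al. (1994) related the stable points of such schemes to Nash equilibria. Exponential supermartingales for a single two-action learner go back to Norman (1968). Börgers et al. (2004) studied rules that improve a single agent in expectation, and the first step of our proof of Theorem 2 is their unbiasedness argument. Responding more weakly to failure than to success is the heuristic behind hysteretic learning (Matignon et al., 2007). Condition (3) gives it an exact form.

The proof of Lemma 2 uses the summation-by-parts technique for martingales of bounded mean oscillation (Garsia, 1973). The passage from two-point spaces to Gaussian space follows Gross (1975). Algorithm 2 combines parameter exploration (Sehnke et al., 2010) with the Gaussian kernel used for dimension-independent sampling (Cotter et al., 2013).

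## 5 Conclusion

A cooperative team can improve monotonically from single episodes, exactly in expectation and up to $O(\lambda\log\frac1{\lambda\delta})$ along its whole trajectory. The guarantee does not depend on the size of the team, and it survives partial observability and function approximation. It rests on reversible, positive semidefinite updates, which are necessary among non-trivial local rules.

The high-probability bounds are additive, so they say little when the return is far below $\lambda$. The equilibria reached need not be globally optimal, and Theorem 4 concerns the policy with its weight noise. We have not run experiments. A natural next question is whether a learned critic can speed up RTR while preserving Theorem 1.

## References

- P. Alatur, A. Barakat, N. He. Independent policy mirror descent for Markov potential games: scaling to large number of players. arXiv:2408.08075, 2024.
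- T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. *Econometrica* 72, 2004.
- S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statistical Science* 28, 2013.
- J. Cross. A stochastic learning model of economic behavior. *Quarterly Journal of Economics* 87, 1973.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97, 1975.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.
- B. G. Le, V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.
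- L. Matignon, G. Laurent, N. Le Fort-Piat. Hysteretic Q-learning. *IROS*, 2007.
- K. Narendra, R. Wheeler. An N-player sequential stochastic game with identical payoffs. *IEEE Transactions on Systems, Man, and Cybernetics* 13, 1983.
- M. F. Norman. On the linear model with two absorbing barriers. *Journal of Mathematical Psychology* 5, 1968.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. Papini, M. Pirotta, M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning* 111, 2022.
- V. Phansalkar, P. Sastry, M. Thathachar. Absolutely expedient algorithms for learning Nash equilibria. *Proceedings of the Indian Academy of Sciences (Mathematical Sciences)* 104, 1994.
- J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. *ICML*, 2015.
- F. Sehnke et al. Parameter-exploring policy gradients. *Neural Networks* 23, 2010.
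- Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.
- P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.
- Y. Xie, Y. Xu, Y. Fan, B. Liu. SAT: sequential agent tuning for coordinator free plug and play multi-LLM training with monotonic improvement guarantees. arXiv:2605.05216, 2026.

## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.**

**Step 1 (the game).** Let every agent play action $1$ with probability $p$. The KL constraint restricts its new probability to an interval $[p_-,p_+]$, where $0<p_-<p<p_+<1$. At the lower endpoint, $p\log(p/p_-)\ge\delta_{\rm KL}$, so $p_-/p\to0$ as $p\to0$. In the same limit, $p_+\to1-e^{-\delta_{\rm KL}}<1$. We can therefore fix $p<1/(2B)$ such that

$$
p':=p\,p_++(1-p)p_-<p .
$$

The reward is a fair coin $\xi\in\{0,1\}$ if the fraction of agents playing $1$ is at least $(p+p')/2$, and is zero otherwise. Then $J(\boldsymbol\pi)<1/2$ and $J(\boldsymbol\pi)\to1/2$.

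With probability tending to one, all $B$ samples pass the threshold. It therefore suffices to analyse the sweep started from $M_b=\xi_b-J(\boldsymbol\pi)$, whose initial weights are independent of the actions. With probability at least $1/2$, at least half the coins equal $1$, and then $\Sigma:=\sum_bM_b>0$. Condition on this event. Keeping the old policy is feasible in (1), so $\Sigma$ never decreases during the sweep.

**Step 2 (one sample takes over).** The objective (1) is affine in the agent's new probability. Its slope is a positive multiple of $\sum_bM_b(a_b^i-p)$. Let $b^*$ index the largest current weight. Since $\Sigma>0$, we have

$$
M_{b^*}\ge \Sigma/B>p\Sigma,\qquad \sum_b|M_b|\le2BM_{b^*}.
$$

Suppose the next agent played $1$ in sample $b^*$ only. Its slope is proportional to $M_{b^*}-p\Sigma>0$, so it chooses $p_+$. Every ratio $|M_b|/M_{b^*}$ with $b\ne b^*$ is then multiplied by $\frac{p(1-p_+)}{p_+(1-p)}<1$. Hence there is an $L$, independent of $n$, such that $L$ consecutive agents of this kind produce

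$$
\sum_{b\ne b^*}|M_b|<pM_{b^*}.
\tag{5}
$$

Given the earlier agents, each block of $L$ agents has this form with probability $(p(1-p)^{B-1})^L$. So, with probability tending to one, (5) is reached within the first $\sqrt n$ agents.

**Step 3 (collapse).** Under (5), the slope has the sign of $a^i_{b^*}-p$. The agent chooses $p_+$ if $a^i_{b^*}=1$, and $p_-$ otherwise. Sample $b^*$ receives the largest ratio, so (5) persists. By the law of large numbers for each of the $B$ samples, the average new probability tends to $p'$. This is below the threshold, so Hoeffding's inequality gives $J(\bar{\boldsymbol\pi})\to0$ in conditional probability. ∎

**Proof of Proposition 2.** Let the mean reward be $\frac12-\frac14(a^1-\theta)(a^2-\theta)\in(0,1)$. Then $J(\bar\theta)=\frac12-\frac14(\bar\theta-\theta)^2$, which forces $\bar\theta=\theta$ almost surely in this game. Every possible batch has positive probability in this game. Hence the rule does not move on any batch. ∎

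## Appendix B: Analysis of Algorithm 1

### B.1 Proof of Lemma 1

Restrict each kernel to the support of its policy, which is closed under the kernel by (K1). Then $K_d$ is self-adjoint and positive semidefinite on $L^2(\pi_d)$. By (K2), it multiplies the oscillation $\max g-\min g$ by at most $\lambda$. Its eigenvalues on mean-zero functions therefore lie in $[0,\lambda]$.

It follows that $T$ preserves the Hoeffding subspace indexed by each $S$, and has spectrum in $[0,\lambda^{|S|}]$ on it. So $0\preceq T\preceq\lambda$ on mean-zero functions. For every $g$, with $g_0=g-g(\boldsymbol\pi)$, we obtain

$$
\operatorname{Var}(Tg)\le\lambda\langle g_0,Tg_0\rangle\le\lambda^2\operatorname{Var}(g).
\tag{6}
$$

Generate the episode from a full plan $\mathbf a\sim\boldsymbol\pi$. Let $\mathcal E$ contain the trajectory, its return and the uniform variable. Let $I$ indicate acceptance, so that $\mathbb E[I\mid\mathbf a]=Q(\mathbf a)$.

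The likelihood of a trajectory and its return depends on $\mathbf a$ only through the visited coordinates. Given $\mathcal E$, the unvisited coordinates therefore remain independent with laws $\pi_d$. Now $Tg(\mathbf a)$ is multilinear in the rows $K_d(a_d,\cdot)$. Averaging over an unvisited coordinate replaces its row by $\pi_dK_d=\pi_d$. Thus, for every $g$,

$$
g(\bar{\boldsymbol\pi})-g(\boldsymbol\pi)=\mathbb E\big[I\,(Tg(\mathbf a)-g(\boldsymbol\pi))\ \big|\ \mathcal E\big].
\tag{7}
$$

Taking $g=Q$ and expectations gives

$$
\mathbb EJ(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)=\langle Q,TQ-J(\boldsymbol\pi)\rangle=\sum_{S\neq\emptyset}\langle A_S,TA_S\rangle=G .
$$

The summands are non-negative because $T\succeq0$. The variance bound is the first inequality in (6). ∎

For later use, (6) and (7) also give

$$
\mathbb E|g(\bar{\boldsymbol\pi})-g(\boldsymbol\pi)|\le\lambda/2\qquad\text{whenever }0\le g\le1.
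\tag{8}
$$

### B.2 Proof of Lemma 2

Number the decision points $1,\dots,D$, and define the martingale

$$
X_j=-\frac1{2\lambda}\,\mathbb E\big[Tg-g(\boldsymbol\pi)\mid a_{1:j}\big],\qquad\Delta_j=X_j-X_{j-1}.
$$

Thus $X_0=0$. Put $W=\mathbb Ee^{X_D}-1$ and $V=\mathbb EX_D^2=\operatorname{Var}(Tg)/(4\lambda^2)$. We must show that $W\le\frac{12}7V$.

**Step 1 (increments and remaining variance).** Fix all coordinates except $a_j$. Then $Tg$ is $K_j$ applied to a $[0,1]$-valued function, so its oscillation in $a_j$ is at most $\lambda$. By independence of the coordinates, $|\Delta_j|\le1/2$.

Next fix $a_{1:j}$. Then $Tg$ is $K_{j+1}\otimes\dots\otimes K_D$ applied to a $[0,1]$-valued function of the remaining coordinates. By (6), its conditional variance is at most $\lambda^2/4$. Hence

$$
\mathbb E\Big[\sum_{t>j}\Delta_t^2\ \Big|\ a_{1:j}\Big]\le\frac1{16}.
\tag{9}
$$

**Step 2 (expanding the exponential).** For $|z|\le1/2$ we have $e^z-1-z\le\frac35z^2$. Let $Y_j=\max_{0\le t\le j}(e^{X_t/2}-1)$. This sequence is non-decreasing, starts at $Y_0=0$, and satisfies $e^{X_j}\le(1+Y_j)^2\le2+2Y_j^2$. By telescoping and the martingale property,

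$$
W=\sum_{t=1}^D\mathbb E\big[e^{X_{t-1}}(e^{\Delta_t}-1-\Delta_t)\big]
\le\frac65\Big(V+\mathbb E\sum_{t=1}^DY_{t-1}^2\Delta_t^2\Big).
\tag{10}
$$

**Step 3 (absorbing the last term).** Summation by parts and (9) give

$$
\mathbb E\sum_{t}Y_{t-1}^2\Delta_t^2
=\mathbb E\sum_{j\ge1}(Y_j^2-Y_{j-1}^2)\sum_{t>j}\Delta_t^2
\le\frac1{16}\mathbb EY_D^2 .
$$

The process $(e^{X_j/2}-1)_+$ is a non-negative submartingale whose maximum is $Y_D$. By Doob's $L^2$ inequality, and since $\mathbb Ee^{X_D/2}\ge1$,

$$
\mathbb EY_D^2\le4\,\mathbb E(e^{X_D/2}-1)^2=4\big(\mathbb Ee^{X_D}-2\mathbb Ee^{X_D/2}+1\big)\le4W .
$$

Substituting into (10) yields $W\le\frac65V+\frac3{10}W$. As $W$ is finite, $W\le\frac{12}7V$. ∎

### B.3 Proof of Theorem 1

Part 1 is Lemma 1.

For part 2, consider one iteration. Write $u=TQ-J(\boldsymbol\pi)$ and $\beta=1/(2\lambda)$. By (7) and conditional Jensen,

$$
\begin{aligned}
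\mathbb Ee^{-\beta(J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi))}
&\le\mathbb Ee^{-\beta Iu}
=1-\beta\,\mathbb E[Qu]+\mathbb E\big[Q\,(e^{-\beta u}-1+\beta u)\big]\\
&\le1-\beta G+\big(\mathbb Ee^{-\beta u}-1\big)\\
&\le1-\frac G{2\lambda}+\frac{3G}{7\lambda}
\ \le\ e^{-\beta G/7}.
\end{aligned}
$$

The second line uses $Q\le1$, $e^{-z}-1+z\ge0$ and $\mathbb Eu=0$. The third uses Lemma 2 and $\operatorname{Var}(TQ)\le\lambda G$. Therefore

$$
\exp\Big(-\beta\Big(J_l-\frac17\sum_{k<l}G_k\Big)\Big)
$$

is a positive supermartingale. Ville's maximal inequality, applied from time $\tau$ on the event $\{\tau<\infty\}$, proves part 2.

For part 3, assume $\lambda\le1/2$, since otherwise the allowed loss exceeds $1$. Set $x=2\lambda\log\frac1{2\lambda\delta}$. For each integer $1\le j\le1/(2\lambda)$, let $\tau_j$ be the first time that $J_k\ge2\lambda j$. By part 2 and a union bound, with probability at least $1-\delta$,

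$$
J_l>2\lambda j-x\qquad\text{for all such }j\text{ and all }l\ge\tau_j .
$$

Given $k\le l$, take $j=\lfloor J_k/(2\lambda)\rfloor$. If $j\ge1$, then $\tau_j\le k$, so $J_l>J_k-2\lambda-x$. If $j=0$, the same inequality follows from $J_l\ge0$. Finally, $2\lambda+x\le2\lambda\log\frac2{\lambda\delta}$. ∎

## Appendix C: Necessity and Optimality

### C.1 Proof of Theorem 2

With $T_r=K_r^{\otimes n}$, the expected improvement in the game with mean reward $Q$ is

$$
\langle Q,T_1Q\rangle+\langle1-Q,T_0Q\rangle-\langle1,Q\rangle .
\tag{11}
$$

**Step 1 (unbiasedness).** Suppose the rule is team-monotone, and take $n=1$. For $Q=\varepsilon\mathbf 1_b$, (11) equals $\varepsilon(pK_0-p)(b)+O(\varepsilon^2)$. For $Q=1-\varepsilon\mathbf 1_b$, it equals $\varepsilon(p-pK_1)(b)+O(\varepsilon^2)$. Hence $pK_0\ge p\ge pK_1$ coordinatewise. All three are probability vectors, so they are equal.

**Step 2 (tensor powers).** Suppose $pK_0=pK_1=p$. Then (11) equals $\langle Q,(T_1-T_0)Q\rangle$. This form is unchanged when a constant is added to $Q$, so the restriction $0\le Q\le1$ does not affect its sign.

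Each $K_r$ fixes constants and preserves the mean-zero subspace $\mathcal H$. Let $L_r$ be its restriction to $\mathcal H$. By the Hoeffding decomposition, team-monotonicity is equivalent to

$$
\langle g,L_0^{\otimes k}g\rangle\le\langle g,L_1^{\otimes k}g\rangle
\qquad\text{for all }k\ge1\text{ and }g\in\mathcal H^{\otimes k}.
\tag{12}
$$

**Step 3 (sufficiency).** Under the stated conditions, $L_1\succeq0$. Condition (3) says that $(L_1^{1/2}u,L_1^{1/2}v)\mapsto\langle u,L_0v\rangle$ is a well-defined bilinear form of norm at most one. Thus $L_0=L_1^{1/2}FL_1^{1/2}$ with $\|F\|\le1$. Since $\|F^{\otimes k}\|\le1$, (12) follows.

**Step 4 (necessity of (K1)).** Assume (12), and complexify $\mathcal H$. For complex $v$, put $z=\langle v,L_1v\rangle$ and $w=\langle v,L_0v\rangle$. Applying (12) to the real and imaginary parts of $v^{\otimes k}$ gives $\operatorname{Re}z^k\ge\operatorname{Re}w^k$ for all $k$. By non-triviality, the non-negative quadratic form $\operatorname{Re}(z-w)$ is not identically zero. It is therefore positive on a dense set of vectors $v$.

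Fix such a $v$ and let $s=\max\{|z|,|w|\}>0$. We claim that $z=s$. Suppose not, and consider

$$
c_k=\operatorname{Re}\big[(z/s)^k\big]-\operatorname{Re}\big[(w/s)^k\big]\ge0 .
$$

Its Cesàro limit is $-\mathbf 1[w=s]$, and so must be zero. Since $c_k\ge0$, the Cesàro limit of $c_k\omega^{-k}$ is then zero for every $\omega$ of modulus one. Direct computation gives that limit as

$$
\tfrac12\big(\mathbf 1[z=s\omega]+\mathbf 1[\bar z=s\omega]-\mathbf 1[w=s\omega]-\mathbf 1[\bar w=s\omega]\big).
$$

Choose $\omega\in\{z/s,w/s\}$ of modulus one. The expression can vanish only if $w\in\{z,\bar z\}$, which contradicts $\operatorname{Re}z>\operatorname{Re}w$. This proves the claim.

By continuity, $\langle v,L_1v\rangle$ is real and non-negative for every complex $v$. So $L_1$, and hence $K_1$, is self-adjoint and positive semidefinite. This is (K1).

**Step 5 (necessity of (3)).** Take real $u,v\in\mathcal H$ with $\langle u,L_1u\rangle\le1$ and $\langle v,L_1v\rangle\le1$. Let $k$ be even and $g=u^{\otimes k}+v^{\otimes k}$. The left side of (12) is a sum of four even powers, one of which is $\langle u,L_0v\rangle^k$. The right side is at most $4$. Letting $k\to\infty$ gives $|\langle u,L_0v\rangle|\le1$. Rescaling $u$ and $v$ gives (3). ∎

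### C.2 Proof of Proposition 3

Let $\mu_k$ be the mean action under $\pi_k$, and put $X=v\mu_k$. Then $J_k-J_0$ equals $X$ in $\mathcal G_v$ and $-X$ in $\mathcal G_{-v}$. Integrating the assumed tail bound gives $\mathbb E_{-v}e^{X/(4\lambda)}\le2$.

The KL divergence between the laws of the first $k$ episodes in the two games is $2kv\log\frac{1+2v}{1-2v}\le9kv^2$. By the Donsker–Varadhan inequality and $kv^2\ge1$,

$$
\mathbb E_vX\le4\lambda(9kv^2+\log2)\le39\lambda kv^2 .
$$

Under kernel (2), the increment $\mu_{j+1}-\mu_j$ has conditional mean $\lambda v(1-\mu_j^2)$ and conditional second moment at most $\lambda^2$. The two conditions on $k$ imply $\lambda\le v$. Hence $\mathbb E\mu_j^2\le3j\lambda v\le1/2$ for $j\le k$. Summing $G_j=\lambda v^2(1-\mu_j^2)$ over $j<k$ and taking expectations completes the proof. ∎

## Appendix D: Tabular and Gaussian RTR

### D.1 Proof of Theorem 3

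**Step 1 (validity of the kernel).** Suppose inductively that $p\ge\eta_k$. Then $x(a)\ge\eta/(k+2)^2$ and $x(a)\le h(a)\le1$. The matrix $C$ is symmetric, has zero row sums, and satisfies

$$
\sum_{a,b}g(a)C(a,b)g(b)=\frac12\sum_{a,b}h(a)h(b)\big(g(a)-g(b)\big)^2 .
\tag{13}
$$

Since $p(a)K(a,b)=p(a)p(b)+\alpha_kC(a,b)$, (K1) holds. From $|C(a,b)|\le mh(b)$ we get

$$
|K(a,b)-p(b)|\le\tfrac12\lambda_kh(b)\le\tfrac12\sqrt{\lambda_k}\,x(b).
\tag{14}
$$

So all entries of $K$ are at least $\eta_{k+1}$, which continues the induction. Row $a$ is at total variation distance $\alpha_kC(a,a)/p(a)\le\lambda_k/2$ from $p$. The kernel therefore has radius $\lambda_k\le\lambda$, and Theorem 1 applies. In particular,

$$
\sum_{l\ge0}\mathbb EG_l\le1 .
\tag{15}
$$

**Step 2 (a gap persists for a while).** Let $L_k=\lfloor\varepsilon/(8m\lambda_k)\rfloor$. Choose $k_0$ so that every $k\ge k_0$ satisfies

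$$
k\ge\max\{4/\varepsilon,\lambda^{-2}\},\qquad
\sqrt{\lambda_k}\Big(1+\log\frac{(k+2)^2}{\eta}\Big)\le\frac{\eta\varepsilon^2}{512m^2}.
\tag{16}
$$

A polynomial $k_0$ suffices. These conditions imply $\varepsilon/(16m\lambda_k)\le L_k\le k+1$. Hence $\lambda_l\ge\lambda_k/2$ on the window $k\le l\le k+L_k$.

Fix $k\ge k_0$, write $L=L_k$, and condition on a history with $\Gamma(\boldsymbol\pi_k)>\varepsilon$. Choose $d$ and $b$ attaining the maxima in $\Gamma(\boldsymbol\pi_k)$. Write $q_l,x_l,h_l$ for the quantities at $d$ in iteration $l$, and define

$$
y_l=\sum_ah_l(a)\big(q_l(b)-q_l(a)\big),\qquad
e_l=m|q_l(b)-q_k(b)|+\sum_a|q_l(a)-q_k(a)| .
$$

Each iteration moves $\pi_d$ by at most $\lambda_k$ in $\ell_1$. Throughout the window, therefore,

$$
\sum_a\big|x_l(a)-(\pi_{d,k}(a)-\eta)\big|\le L\lambda_k+\frac{m\eta}{k+2}\le\frac\varepsilon4 .
$$

Since $h_l\ge x_l$ and $0\le q_k(b)-q_k(a)\le1$, this gives $y_l\ge\frac34\varepsilon-e_l$.

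Each $q_l(a)$ equals $g(\boldsymbol\pi_l)$ for a fixed $[0,1]$-valued function $g$. By (8), the expected maximum of $e_l$ over the window is at most $mL\lambda_k\le\varepsilon/8$. Let $\nu$ be the first $l\ge k$ with $y_l<\varepsilon/2$, capped at $k+L$. Markov's inequality gives $\Pr(\nu=k+L)\ge1/2$, so

$$
\mathbb E(\nu-k)\ge L/2 .
\tag{17}
$$

**Step 3 (the best action leaves the floor).** Apply (7) to $g=\mathbf 1[a_d=b]$. The conditional mean increment of $\pi_d(b)$ is

$$
\alpha_l\sum_aq_l(a)C(a,b)=\alpha_lh_l(b)y_l .
$$

Let $Z_l$ be the increment divided by $x_l(b)$. By (14), $|Z_l|\le\sqrt{\lambda_l}/2\le1/2$. As the floor decreases, $x_{l+1}(b)\ge x_l(b)(1+Z_l)$. When $h_l(b)<1$, we have $h_l(b)/x_l(b)=1/\sqrt{\lambda_l}$. Using $\log(1+z)\ge z-z^2$ for $|z|\le 1/2$, we find that on $\{l<\nu\}$,

$$
\mathbb E\Big[\log\frac{x_{l+1}(b)}{x_l(b)}\ \Big|\ \mathcal F_l\Big]
\ge\frac{\eta\varepsilon\sqrt{\lambda_k}}{8m}\,\mathbf 1[h_l(b)<1]-\frac{\lambda_k}4 .
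$$

Sum over $k\le l<\nu$, and use $x_k(b)\ge\eta/(k+2)^2$, $x_\nu(b)\le1$ and $L\lambda_k\le1$. With (16), this yields

$$
\mathbb E\,\#\{k\le l<\nu:h_l(b)<1\}
\le\frac{8m}{\eta\varepsilon\sqrt{\lambda_k}}\Big(1+\log\frac{(k+2)^2}\eta\Big)
\le\frac{\varepsilon}{64m\lambda_k}\le\frac L4 .
$$

By (17), the expected number of $l\in[k,\nu)$ with $h_l(b)=1$ is at least $L/4$.

**Step 4 (counting windows).** At each such $l$, Lemma 1, (13) and Cauchy–Schwarz give

$$
G_l\ge\alpha_l\sum_ah_l(a)\big(q_l(b)-q_l(a)\big)^2\ge\frac{\alpha_ly_l^2}m\ge\frac{\eta\lambda_k\varepsilon^2}{16m^2}.
$$

The conditional expectation of $\sum_{l=k}^{k+L-1}G_l$ is therefore at least $\eta\varepsilon^3/(1024m^3)$.

From time $k_0$ on, open a window $[k,k+L_k)$ whenever $\Gamma(\boldsymbol\pi_k)>\varepsilon$ and no window is open. These windows are disjoint and begin at stopping times. By (15), their expected number is at most $1024m^3/(\eta\varepsilon^3)$. So almost surely there are finitely many. Applying this to $\varepsilon=1,\frac12,\frac13,\dots$ proves $\Gamma(\boldsymbol\pi_k)\to0$. A window opened before time $N$ has length at most $\varepsilon\sqrt N/(8m\lambda)$, which gives the stated count.

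**Step 5 (Nash equilibrium).** By continuity, any limit point $\boldsymbol\pi$ is $\eta$-soft and has $\Gamma(\boldsymbol\pi)=0$. Let $\bar\pi^i$ be an $\eta$-soft deviation of agent $i$. Write $P$ and $\bar P$ for visitation probabilities under $\boldsymbol\pi$ and $(\bar\pi^i,\boldsymbol\pi^{-i})$. They have the same support.

For a history $z$ just before an action of agent $i$, let $d(z)$ be that agent's decision point, and put

$$
c(z)=\sum_a\big(\bar\pi_{d(z)}(a)-\pi_{d(z)}(a)\big)\,\mathbb E_{\boldsymbol\pi}[R\mid z,\ i\text{ plays }a].
$$

Switching agent $i$ to $\bar\pi^i$ one time step after another, starting from the first, gives

$$
J(\bar\pi^i,\boldsymbol\pi^{-i})-J(\boldsymbol\pi)=\sum_z\bar P(z)c(z).
$$

Changing $\pi_d$ alone gains $\sum_{z:d(z)=d}P(z)c(z)$. In a Markov game, $c(z)$ depends only on $d(z)$. Under perfect recall, $\bar P(z)/P(z)$ is the product of agent $i$'s own earlier policy ratios, so it depends only on $d(z)$. In either case, summing over the reachable decision points of agent $i$,

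$$
J(\bar\pi^i,\boldsymbol\pi^{-i})-J(\boldsymbol\pi)
=\sum_d\frac{\bar P(d)}{P(d)}\big(J(\bar\pi_d,\boldsymbol\pi_{-d})-J(\boldsymbol\pi)\big)\le0,
$$

because $\Gamma(\boldsymbol\pi)=0$. ∎

### D.2 Proof of Theorem 4

Fix an iteration and put $g(\mathbf z)=Q(\boldsymbol\theta+\sigma\mathbf z)$. Given $\mathbf z$, the episode is accepted with probability $g(\mathbf z)$. The new return is then

$$
Tg(\mathbf z)=\mathbb E_{\mathbf z'}\,g\big(\lambda\mathbf z+\sqrt{1-\lambda^2}\,\mathbf z'\big),\qquad\mathbf z'\sim\mathcal N(0,I).
$$

This operator multiplies the degree-$j$ Hermite component $g_j$ of $g$ by $\lambda^j$. Hence the expected gain is $G=\sum_{j\ge1}\lambda^j\|g_j\|^2$, and $\operatorname{Var}(Tg)\le\lambda G$. Since $\mathbb E[g(\mathbf z)\mathbf z]=\sigma\nabla_{\boldsymbol\theta}J$, the term $j=1$ gives $G\ge\lambda\sigma^2\|\nabla_{\boldsymbol\theta}J\|^2$.

We next verify Lemma 2 for this $T$. Suppose first that $g$ is Lipschitz. Let $\mathbf z_M(\mathbf s)$ have coordinates $M^{-1/2}\sum_{t\le M}s_{jt}$, where the $s_{jt}$ are independent uniform signs. Let $T_M$ apply kernel (2) to every sign. Lemma 2 holds for $T_M$ and $g\circ\mathbf z_M$.

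Given $\mathbf s$, let $\mathbf s'$ be drawn from these kernels. The variables $s'_{jt}-\lambda s_{jt}$ are independent, centred, bounded by $2$, and have variance $1-\lambda^2$. By Lindeberg's theorem, $\mathbf z_M(\mathbf s')-\lambda\mathbf z_M(\mathbf s)$ converges in law to $\mathcal N(0,(1-\lambda^2)I)$ along every sequence of choices of $\mathbf s$. The translates of $g$ are uniformly bounded and Lipschitz, so

$$
\sup_{\mathbf s}\big|T_M(g\circ\mathbf z_M)(\mathbf s)-Tg(\mathbf z_M(\mathbf s))\big|\to0 .
$$

The central limit theorem for $\mathbf z_M$ now transfers the inequality of Lemma 2 to $T$.

A measurable $[0,1]$-valued $g$ is a limit, in Gaussian $L^1$, of Lipschitz functions with values in $[0,1]$. As $T$ is an $L^1$ contraction and all the functions involved are bounded, both sides of the inequality pass to the limit. The proof in Appendix B.3 now applies unchanged.

Finally, for $\lambda=1/\sqrt N$ and $k<N$, we have $\sigma_k^2\ge\sigma_0^2(1-1/N)^N\ge\sigma_0^2/4$. Combining this with $\sum_k\mathbb EG_k\le1$ gives the gradient bound. ∎
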